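# RLT relaxations can be harder than the set partitioning problems they relax

Claude

*Autonomous unpublished manuscript*

**Abstract**

A set partitioning problem with \(m\) rows, distinct columns and zero–one costs can be solved in time \(2^m m^{O(1)}\). We prove, without any complexity assumption, that for fixed \(\delta\ge2\) and \(0<\varepsilon<1\), no deterministic multitape Turing machine computes the level-\(\delta\) bound of the reformulation-linearization technique (RLT) for all such problems in time \(O((\delta+1-\varepsilon)^m)\). In the worst case, the second-level relaxation is therefore exponentially harder than the integer program. When the columns are given implicitly as the paths of an acyclic network, the same lower bound holds for every \(\delta\ge1\), and even the first-level bound is EXPTIME-hard to compute. These results extend to constant-factor approximation, and to every relaxation lying between RLT level \(\delta\) and the Lasserre relaxation of order \(\delta+1\).

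*Keywords:* Set partitioning; Reformulation-linearization technique; Column generation; Lasserre hierarchy; Time lower bounds

## 1. Introduction

Consider the set partitioning problem

\[
\text{SP: Minimize }\{cx:\ Ax=e,\ x\in\{0,1\}^n\},
\]

in which \(A\) is a zero–one matrix with \(m\) rows and \(n\) distinct nonzero columns, and \(e\) is a vector of ones. In applications such as crew scheduling, \(n\) is far larger than \(m\). The columns are then often described as the paths of a network and generated as needed [7].

Sherali and Lee [23] specialized the reformulation-linearization technique (RLT) of Sherali and Adams [22] to SP. They showed that its first two levels contain many of the inequalities and strengthening rules of Balas [5]. Since these relaxations can be too large to write down, they proposed generating them only in part. This raises the question of whether a low-level RLT bound can be obtained cheaply, by partial generation or by any other means.

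We show that, in the worst case, it cannot. Level \(\delta\) uses at most \((\delta+1)^m\) nonzero product factors, and no deterministic multitape Turing machine computes its bound in time \((\delta+1-\varepsilon)^m\). This holds for every fixed \(\delta\ge1\) when the columns are given by a network, and for every fixed \(\delta\ge2\) when they are listed explicitly. For the network form, ignoring polynomial factors, the comparison is as follows.

| Quantity | Worst-case time |
|---|---|
| Linear programming bound | polynomial |
| Integer optimum | at most \(2^m\) |
| First-level RLT bound | more than \((2-\varepsilon)^m\) |
| Second-level RLT bound | more than \((3-\varepsilon)^m\) |

Several earlier results concern the cost of such hierarchies. Atserias, Lauria and Nordström [2] and Lauria and Nordström [16] proved that level-\(\delta\) certificates can require size \(n^{\Omega(\delta)}\). Unconditional time bounds of this form were obtained for pebble games by Adachi, Iwata and Kasai [1], and for resolution width by Berkholz [8]. Such bounds were recently proved for Weisfeiler–Leman equivalence, together with EXPTIME-completeness when the dimension is part of the input [18, 24]. That equivalence corresponds closely to RLT for graph isomorphism [3], and in view of Babai's algorithm [4], it is harder than isomorphism itself when the dimension is unbounded.

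Like those time bounds, ours rest on the time hierarchy theorem. The earlier bounds, however, are polynomial at each fixed level. We know of no previous proof that a fixed level of a standard hierarchy has a greater worst-case complexity than the NP-hard problem it relaxes.

The separation comes from a special feature of SP. Dynamic programming needs to remember only the union of the selected columns. An RLT variable indexed by \(\delta\) disjoint columns records a partition of the rows into \(\delta+1\) classes. We make the relaxation compute with this partition as its memory, so that almost every row stores \(\log_2(\delta+1)\) bits.

The paper is organized as follows. Section 2 gives the notation and the upper bounds. Section 3 turns a computation into a game with little memory. Section 4 encodes the game as a set partitioning problem whose RLT bound is 1 if the game is lost. Section 5 shows that otherwise even the Lasserre bound is close to 0. Section 6 derives the main theorem, and Section 7 concludes.

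## 2. Notation pertaining to the relaxations and their complexity

Let \(N_i\) be the set of columns that cover row \(i\). Columns are *disjoint* if they cover no common row. We write \(J+j\) for \(J\cup\{j\}\), and \((a)_k=a(a-1)\cdots(a-k+1)\). Throughout, \(\delta\ge1\) is fixed and

\[
q=\delta+1.
\]

We do not require \(A\) to have full row rank.

The variable \(w_J\) represents \(\prod_{j\in J}x_j\), with \(w_\emptyset=1\) and \(w_{\{j\}}=x_j\). Multiplying row \(i\) by this product gives

\[
\sum_{j\in N_i}w_{J+j}=w_J. \tag{1}
\]

We use two relaxations.

- \(\mathrm{SPP}_\delta\) consists of (1) for \(|J|\le\delta\), together with \(w_J\ge0\) for \(|J|\le q\). By [23, Proposition 1], this is the full level-\(\delta\) RLT relaxation.
- \(\mathrm{LAS}_q\) consists of (1) for \(|J|<2q\), together with positive semidefiniteness of \((w_{J\cup K})_{|J|,|K|\le q}\). This is the Lasserre relaxation of order \(q\) [15].

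Let \(v_\delta\), \(v_\delta^+\) and \(v^*\) be the minima of \(cx\) over \(\mathrm{SPP}_\delta\), \(\mathrm{LAS}_q\) and SP, respectively. Then \(v_\delta\le v_\delta^+\le v^*\). In \(\mathrm{SPP}_\delta\), (1) implies that \(w_K\le w_J\) when \(J\subseteq K\), and that \(w_J=0\) unless the columns of \(J\) are pairwise disjoint. Hence at most \(q^m\) sets \(J\) give nontrivial equations.

An instance in *network form* is an acyclic digraph with an origin and a destination. Each arc carries a cost and at most one row. Along each origin–destination path, at least one row occurs and no row is repeated. The columns are the row sets of these paths, each with the least cost of a path producing it.

Running times refer to deterministic multitape Turing machines. The following facts are standard.

**Proposition 1.** *For an instance of length \(\Sigma\) in network form, the linear programming bound can be computed in time \(\Sigma^{O(1)}\), the value \(v^*\) in time \(2^m\Sigma^{O(1)}\), and \(v_\delta\) in time \(2^{O(m)}\Sigma^{O(1)}\). For an explicit instance with zero–one costs, \(v^*\) can be computed in time \(2^m m^{O(1)}\).*

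**Proof.** By path decomposition, the linear programming relaxation is a flow problem with \(m\) side constraints.

To find \(v^*\), keep at each node a table of least costs, indexed by the set of rows covered so far. Sweep the network \(m\) times in topological order, feeding the destination's table back to the origin. Processing an arc requires scanning two tables at a fixed offset, which a multitape machine does with polynomial overhead per entry. A single sweep lists the columns, after which \(\mathrm{SPP}_\delta\) is a linear program with \(2^{O(m)}\) variables and constraints.

In the explicit case, sort the columns into a table and perform \(m\) min-sum subset convolutions, with finite values at most \(m\), by the method of [9]. Its transforms also consist of scans at fixed offsets. □

## 3. A game that simulates a computation with little memory

A *game* has \(r\) cells holding values in \(\{0,\dots,q-1\}\), a finite set of states, an initial state \(s_0\), and two sets \(E_1,E_2\) of instructions. A *position* \((s,\xi)\) consists of a state and the contents of the cells. An instruction

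\[
I=(s,p,\alpha,\beta,s')
\]

applies at \((s,\xi)\) if \(\xi_p=\alpha\). It changes cell \(p\) to \(\beta\) and the state to \(s'\).

In each move, Challenger selects \(\lambda\in\{1,2\}\), and Prover selects an applicable instruction in \(E_\lambda\). A set of positions is *closed* if, from each of its members and for each \(\lambda\), some instruction in \(E_\lambda\) leads to a member. The game is *live* if \((s_0,0)\) lies in a closed set, that is, if Prover can continue forever.

The simulation of time by alternating space is due to Chandra, Kozen and Stockmeyer [10]. We need it without a constant-factor loss in space, and obtain this from the recursion of Pippenger and Fischer [19].

**Proposition 2.** *Fix a deterministic multitape Turing machine and \(\gamma>0\). Given an input \(\omega\) on which the machine halts within \(2^L\) steps, one can construct, in time polynomial in \(|\omega|+L\), a game with*

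\[
r\le(1+\gamma)L/\log_2q+O(1)
\]

*cells that is live if and only if the machine accepts \(\omega\).*

**Proof.** We first construct a game with \(L\) binary cells. Let the tapes be two-way infinite, with the heads initially at square 0. Mark each scanned square with the current machine state, and let the configuration remain constant after halting.

A *block* is a time interval \([\tau2^k,(\tau+1)2^k]\), where \(0\le k\le L\) and \(0\le\tau<2^{L-k}\). On a given tape, let \(o\) be the head position at the start of the block, rounded down to a multiple of \(2^k\). The *frame* of the block is the interval \([o-2^{k+1},o+2^{k+1})\). The head stays in this frame during the block.

If \(k\ge1\), each half of the block has its own value \(o'=o+a2^{k-1}\), with a *shift* \(a\in\{-1,0,1,2\}\). For each of these shifts, the frame of the half lies in the frame of its parent.

A *claim* specifies a tape, a block, an instant of the block (start, end, or, if \(k\ge1\), middle), an offset within the frame, and the symbol found there. Prover begins by claiming an accepting mark at the end of the whole computation. Claims are handled as follows.

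1. For a claim at the middle (end) of a block with \(k\ge1\), Prover announces the shift of its first (second) half. If unchallenged, the claim passes to the end of that half when the square lies in that half's frame. Otherwise it passes to the start (middle) of the block.
2. For a claim at the start of a first (second) half, Prover announces its shift. If unchallenged, the claim passes to the start (middle) of the parent.
3. If the shift of a first (second) half is challenged, the old claim is discarded. Prover must claim a head mark at the start (middle) of the parent, on a square consistent with the announced shift.
4. For a claim at the end of a block with \(k=0\), Prover announces starting contents for its frames on all tapes that imply the claim. Challenger selects one announced symbol as the next claim.
5. A claim at the start of the whole computation is checked against \(\omega\). If it is true, the game loops forever. If not, no instruction applies.

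Each of rules 1–4 moves to an earlier instant in the depth-first traversal of the blocks, so play cannot stay in them forever. From a true claim, Prover can keep the claims true. From a false claim, Challenger can keep them false. Thus the game is live exactly when the machine accepts.

Store the low \(k\) bits of the offset in the first \(k\) cells, and \(\tau\) in the other \(L-k\) cells, least significant bit first. The rest of a claim consists of \(k\) and a bounded amount of data, and is kept in the state. Passing between a block and a half changes only the cell at the boundary of the two fields, since shifts are multiples of \(2^{k-1}\). A new offset is written one bit at a time. Rule 5 reads the offset one bit at a time, using \(O(L(|\omega|+1))\) states. The game therefore has polynomial size.

Finally, store \(\lfloor g\log_2q\rfloor\) bits in each group of \(g\) cells with \(q\) values, where \(g\) is a large constant and zeros encode zeros. To execute a binary instruction, Prover guesses the contents of the relevant group, and then verifies and rewrites its cells in turn. □

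## 4. A set partitioning problem whose rows store the positions of a game

Fix a game. For cell contents \(\xi\), put \(X_t=\{p:\xi_p=t\}\), and call \(d(\xi)=(|X_0|,\dots,|X_\delta|)\) its *size vector*.

**Words.** The *words* are a symbol \(*\), the pairs \((s,d)\), and the triples \((I,d,i)\) with \(0<i<3q\). Here \(d\) is a size vector, and for \(I=(s,p,\alpha,\beta,s')\) we require \(d_\alpha\ge1\). We also write

\[
(I,d,0)=(s,d),\qquad (I,d,3q)=(s',d'),
\]

where \(d'\) results from moving one unit from coordinate \(\alpha\) to coordinate \(\beta\). Encode the words as distinct binary strings of the least possible common length \(\kappa\).

**Main columns.** There is a *memory row* for each cell. For each *phase* \(\phi\in\mathbb Z_{q+1}\), there is a *phase row*, and there are *link rows* \((\phi,k,0)\) and \((\phi,k,1)\) for \(1\le k\le\kappa\).

A main column has a phase \(\phi\), a label \(\lambda\in\{1,2\}\), an input word \(u\), an output word \(u'\), and a set \(X\) of cells. It covers the memory rows in \(X\), phase row \(\phi\), the link rows

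\[
(\phi,k,1-u_k)\quad\text{and}\quad(\phi+1,k,u'_k)\qquad(1\le k\le\kappa),
\]

and certain gadget rows specified below. Thus main columns of consecutive phases share no link row exactly when the output of the first is the input of the second. There are two kinds of main columns.

- There is one *start column* in each of the phases \(1,\dots,\delta\), with label 1 and \(X=\emptyset\). All their words are \(*\), except that the last output is \((s_0,d(0))\). These columns form the set \(J_0\).
- For \(0\le i<3q\), there are *step columns* with input \((I,d,i)\) and output \((I,d,i+1)\). They occur in all phases and with both labels, except that \(I\in E_\lambda\) is required when \(i=0\). With \(t=i\bmod q\), the set \(X\) ranges over all solutions of

\[
|X\setminus\{p\}|=d_t-[t=\alpha],\qquad p\in X\iff i\in\{\alpha,\ 2q+\beta\}. \tag{2}
\]

Here \([t=\alpha]\) is 1 if \(t=\alpha\) and 0 otherwise. Each memory row and each link row also has a singleton column. Each phase row has one further column, called *blank*, which covers that row and the gadget rows specified below.

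**Clauses.** A *clause* is a pair \(C=(\phi,\lambda)\). For a set \(P\) of pairwise disjoint main columns, define binary values \(z_0,\dots,z_q\) by these rules:

- \(z_0=1\) if and only if \(P\) has a column of phase \(\phi\) and label \(\lambda\);
- for \(1\le k\le\delta\), \(z_k=1\) if and only if \(P\) has no column of phase \(\phi-k\);
- \(z_q=0\).

These values are affine functions of the incidence vector of \(P\). We say that \(P\) *violates* \(C\) if they all vanish.

We shall impose the weak inequality \(\sum_kz_k\ge1/B\), where \(B\) is a large constant chosen in Section 5. Inequalities that cut a small corner off a cube are known to resist lift-and-project operators [12]. Here their role resembles that of the switches in [8]: all \(\delta\) factors of an RLT product are needed to draw a conclusion from them.

**Gadgets.** Each clause has its own layered graph, with layers \(0,\dots,h\) of \(b\) nodes each, where

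\[
h=2q(2q+1),\qquad b=(q+1)B.
\]

One node of layer 0 is the *source*. The nodes of layer \(h\) are *terminals*, divided into groups \(0,\dots,q\) of size \(B\).

Each nonterminal node has an exit row, and each node outside layer 0 has an entry row. For each pair of nodes in consecutive layers, an *arc column* covers the exit row of the first and the entry row of the second. Each nonterminal node other than the source has an *idle column* covering its rows. For the clause \((\phi,\lambda)\), the entry rows of terminal group \(k\) are also covered by

- all main columns of phase \(\phi-k\), if \(1\le k\le\delta\);
- all columns in phase row \(\phi\) except the main columns of label \(\lambda\), if \(k=0\);
- all columns in phase row \(\phi\), if \(k=q\).

Main columns of different phases share no gadget row.

**Costs.** Every column in one of the phase rows \(1,\dots,\delta\), other than a start column, has cost 1. All other costs are 0. Consequently, \(Ax=e\) implies

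\[
cx=\sum_{j\in J_0}(1-x_j). \tag{3}
\]

For fixed \(\delta\) and \(B\), if the game has \(H\) states and instructions in total, then

\[
m=r+O(\log(H+r)). \tag{4}
\]

The sets satisfying (2) are the paths of a network that scans the cells and counts those selected. Placing such networks in parallel gives the whole instance in network form, in time polynomial in \(H+r\).

A *window* is a set of \(\delta\) pairwise disjoint main columns of phases \(\phi-\delta,\dots,\phi-1\), for some \(\phi\). A *\(\lambda\)-successor* of this window is a main column of phase \(\phi\) and label \(\lambda\) that is disjoint from all its columns. Adding the successor and removing the column of phase \(\phi-\delta\) gives the *next window*. A family of windows is *closed* if each member has, for each \(\lambda\), a \(\lambda\)-successor whose next window is in the family.

**Proposition 3.** *The game is live if and only if \(J_0\) belongs to a closed family of windows.*

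**Proof.** Say that a window *displays* \((s,\xi)\) if its cell sets are \(X_1,\dots,X_\delta\), in order, and its last output is \((s,d(\xi))\). The window \(J_0\) displays the initial position.

From a window displaying \((s,\xi)\), any \(\lambda\)-successor is step 0 of an instruction \(I=(s,p,\alpha,\beta,s')\in E_\lambda\). The words force the following successors to be steps \(1,\dots,3q-1\) of \(I\), with arbitrary labels.

For \(0\le i<q\), (2) gives \(|X|=|X_i|\). By induction, the preceding \(\delta\) sets are the other classes of \(\xi\), so disjointness forces \(X=X_i\). At step \(\alpha\), (2) then requires \(p\in X_\alpha\). Hence the steps can be completed only if \(I\) applies.

Suppose that \(I\) applies. The same induction, ignoring cell \(p\), shows that the set at step \(i\) must agree with \(X_{i\bmod q}\) outside \(p\). Membership of \(p\) is prescribed by (2). Any \(q\) consecutive sets in this sequence are disjoint, because successive occurrences of \(p\) are at least \(q\) steps apart. Thus the steps can be completed, and the last window displays the position resulting from \(I\).

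It follows that the positions displayed in a closed family form a closed set. Conversely, given a closed set of positions, take all windows displaying its members, together with all intermediate windows on instructions leading from one member to another. This family is closed. □

**Example 1.** Let \(\delta=2\) and \(\xi=(0,1,2,0,2)\). A displaying window has the sets \(\{2\},\{3,5\}\). An instruction changing cell 3 from 2 to 0 forces the sequence

\[
\{1,4\},\{2\},\{3,5\};\quad\{1,4\},\{2\},\{5\};\quad\{1,3,4\},\{2\},\{5\}.
\]

The last two sets display \((0,1,0,0,2)\). Five rows thus hold five ternary digits.

**Proposition 4.** *The instance is feasible and \(v^*\le1\). For every \(w\in\mathrm{SPP}_\delta\) of cost less than 1, the windows \(J\) with \(w_J>0\) form a closed family containing \(J_0\). In particular, if the game is not live, then \(v_\delta=v^*=1\).*

**Proof.** Select all but one of the start columns, and complete the memory, link and phase rows with singleton and blank columns. No clause is violated, so each gadget has an uncovered terminal. Join its uncovered terminals to layer 0 by disjoint paths, one of which starts at the source, and use idle columns elsewhere. This solution has cost 1.

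Now let \(w\in\mathrm{SPP}_\delta\) have cost less than 1. For \(|J|\le\delta\) and \(j\in N_i\),

\[
w_J-w_{J+j}=\sum_{k\in N_i\setminus\{j\}}w_{J+k}\le\sum_{k\in N_i\setminus\{j\}}x_k=1-x_j.
\]

Adding the members of \(J_0\) one at a time and using (3), we obtain \(w_{J_0}\ge1-cx>0\).

Let \(J\) be a window ending in phase \(\phi-1\), with \(w_J>0\). The vector \(x'_j=w_{J+j}/w_J\) is nonnegative, satisfies \(Ax'=e\), and equals 1 on \(J\). In the gadget of \((\phi,\lambda)\), the entry and exit equations make the arc values a conserved flow, and the source sends one unit.

No flow can enter groups \(1,\dots,\delta\), which are covered by \(J\). None can enter group \(q\), by the equation of phase row \(\phi\). Some flow therefore enters a terminal of group 0. Comparing that terminal's equation with phase row \(\phi\) gives a main column \(j\) of phase \(\phi\) and label \(\lambda\) with \(x'_j>0\).

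This column is disjoint from the columns of \(J\), and \(w_{J+j}>0\). The next window is a subset of \(J+j\), so its variable is positive too. The last assertion follows from Proposition 3. □

## 5. A solution of the semidefinite relaxation for a live game

Fix \(0<\eta<1\) and suppose that the game is live. We construct a solution of \(\mathrm{LAS}_q\) of cost at most \(\eta\). The main columns will follow a probability distribution, and the gadgets of violated clauses will follow signed measures.

Let \(\mathcal W\) be a closed family containing \(J_0\). For \(J\in\mathcal W\), fix a \(\lambda\)-successor \(j(J,\lambda)\) whose next window is in \(\mathcal W\). Let \(\mathcal P\) consist of all subsets of the sets \(J+j(J,\lambda)\). Since there are \(q+1\) phases, the only windows in \(J+j(J,\lambda)\) are \(J\) and the next window. Hence every window contained in a member of \(\mathcal P\) belongs to \(\mathcal W\).

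Define a random step from \(P\in\mathcal P\) as follows.

1. Choose uniformly among the \(2q+2\) clauses and one null option.
2. If the choice is a clause \((\phi,\lambda)\) violated by \(P\), then \(P\) contains a window \(J\) ending in phase \(\phi-1\). Replace \(P\) by \(J+j(J,\lambda)\).
3. In all cases, delete each column independently with probability \(1/2\).

Let \(K(P,Q)\) be the transition probability, and put \(\rho=\eta/\delta\). Start at \(J_0\), and stop with probability \(1-\rho\) before each step. The distribution \(\mu\) of the final set satisfies

\[
\mu(J_0)\ge1-\rho,\qquad \mu(Q)\ge\rho\sum_P\mu(P)K(P,Q). \tag{5}
\]

The next result says that squares of low degree cannot concentrate on violations.

**Proposition 5.** *Let \(U\) be a nonempty set of clauses, and let \(\mathcal B\) consist of the members of \(\mathcal P\) that violate some clause in \(U\). If \(g\) is a polynomial of degree at most \(q-|U|\) in the incidence vector of \(P\), then*

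\[
\sum_{P\in\mathcal B}\mu(P)g(P)^2\le c_0\sum_{P\notin\mathcal B}\mu(P)g(P)^2,\qquad c_0=72^q(2q+3)/\rho.
\]

**Proof.** Let \(P\in\mathcal B\). By Möbius inversion, \(g(P)\) is a sum of at most \(3^q\) terms \(\pm g(Q)\), with \(Q\subseteq P\) and \(|Q|\le q-|U|\).

If \(|U|\ge2\), these sets have fewer than \(\delta\) columns and violate no clause. If \(U=\{(\phi,\lambda)\}\), the only one in \(\mathcal B\) is the window \(J\) ending in phase \(\phi-1\). Since \(\deg g<q\),

\[
\sum_{Q\subseteq J+j(J,\lambda)}(-1)^{|Q|}g(Q)=0.
\]

This expresses \(g(J)\) through sets outside \(\mathcal B\).

In both cases, \(g(P)\) is a sum of at most \(6^q\) terms \(\pm g(Q)\), where \(Q\notin\mathcal B\) and \(K(P,Q)\ge2^{-q}/(2q+3)\). Therefore

\[
g(P)^2\le72^q(2q+3)\sum_{Q\notin\mathcal B}K(P,Q)g(Q)^2.
\]

Multiply by \(\mu(P)\), sum over \(\mathcal B\), and apply (5). □

We turn to a single gadget. The idea of hiding one distinguished path among randomly permuted paths is taken from Göös et al. [13].

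Let \(\pi_h\) be a fixed numbering of the terminals by \(1,\dots,b\). A *routing* consists of a vector \(y\in\{0,1\}^b\) and bijections \(\pi_\ell\) from \(\{1,\dots,b\}\) to layer \(\ell\), for \(0\le\ell<h\). *Wire* \(t\) is the sequence \(\pi_0(t),\dots,\pi_h(t)\), and it is *used* if \(y_t=1\). We require the wire through the source to be used. A routing selects the arc columns along used wires and the idle columns along unused wires.

For \(y\ne0\), let \(\nu_y\) be the uniform distribution on routings with vector \(y\). Define the signed measure

\[
\nu_0=\sum_{y\ne0}(-1)^{|y|+1}\nu_y,
\]

where \(|y|=\sum_ty_t\). The alternating sum of a polynomial of degree less than \(b\) over \(\{0,1\}^b\) vanishes. Hence \(\nu_0\) has total mass 1, and we have the following extension property.

**(E)** If \(\int F\,d\nu_y\) agrees, for all \(y\ne0\), with a polynomial in \(y\) of degree less than \(b\), then it also agrees at \(y=0\).

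Let \(Z\) be a set of nonterminal nodes containing the source. Let \(G_Z\) be the group that permutes nodes within each nonterminal layer and fixes \(Z\) pointwise. It acts on routings and preserves every \(\nu_y\).

Suppose that no node of \(Z\) lies strictly between layers \(\ell_0\) and \(\ell_1=\ell_0+2q\le h\). Call the nodes of \(Z\) in layers up to \(\ell_0\) the *left nodes*. The *type* \(\theta\) of a routing records which left nodes share a wire, which of these wires are used, and the bijections \(\pi_{\ell_1},\dots,\pi_{h-1}\). Suppose that, apart from the wire through the source, \(i\) of these wires are used and \(i'\) are unused. Put

\[
W_\theta(y)=(|y|-1)_i\,(b-|y|)_{i'}.
\]

**Proposition 6.** *(a) For \(y\ne0\), the probability of type \(\theta\) under \(\nu_y\) is \(a_\theta W_\theta(y)\), where \(a_\theta\ge0\) does not depend on \(y\).*

*(b) Let \(F\) be a product of \(k<2q\) indicators of arc or idle columns, and let \(\bar F\) be its average over \(G_Z\). On routings of type \(\theta\), we have \(\bar F=F_\theta(y)\) for a polynomial \(F_\theta\) of degree at most \(k\). The degree is at most \(k-1\) if one of the columns is incident with a left node.*

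**Proof.** (a) The bijections recorded in \(\theta\) are uniform and independent of \(\pi_0,\dots,\pi_{\ell_0}\). The maps \(\pi_\ell\pi_0^{-1}\), for \(1\le\ell\le\ell_0\), are uniform and independent of \(\pi_0\). They determine which left nodes share a wire, and where these wires begin. The nonsource nodes of layer 0 on used wires form a uniform \((|y|-1)\)-subset of \(b-1\) nodes. The required pattern of use thus has conditional probability \(W_\theta(y)/(b-1)_{i+i'}\).

(b) Since \(k<2q\), there is an \(\ell\) with \(\ell_0<\ell\le\ell_1\) such that \(F\) has no arc between layers \(\ell-1\) and \(\ell\). Write \(F=F'F''\), where \(F'\) involves the layers before \(\ell\) and \(F''\) involves the rest. The group is a product over layers, so \(\bar F=\bar F'\bar F''\).

For fixed bijections, each indicator is \(0\), \(y_t\) or \(1-y_t\), for some \(t\). Averaging removes all dependence on the bijections strictly between \(\ell_0\) and \(\ell_1\). Thus \(\bar F''\) is a polynomial in \(y\), determined by \(\theta\), whose degree is at most the number of factors of \(F''\).

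The function \(F'\) involves no terminal, so it is unchanged when the wires, together with their values \(y_t\), are renumbered. Two routings with the same type and the same \(|y|\) agree on the layers before \(\ell\), up to such a renumbering and an element of \(G_Z\). Hence, given \(\theta\), the value of \(\bar F'\) depends only on \(|y|\).

Now fix bijections realizing \(\theta\), and vary the values \(y_t\) of the wires that avoid the left nodes. Then \(\bar F'\) is a polynomial in these values that depends only on their sum. Its degree is at most the number of factors of \(F'\) not incident with a left node. It is therefore a polynomial in \(|y|\) of at most that degree. Any factor of \(F\) incident with a left node belongs to \(F'\), which completes the proof. □

Let \(F\) and \(F^*\) be products of at most \(q\) indicators each, and suppose that \(|Z|+2q<b\). Proposition 6 and (E) give

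\[
\int\bar F\,\bar F^*\,d\nu_y=\sum_\theta a_\theta W_\theta(y)F_\theta(y)F^*_\theta(y)\qquad\text{for all }y\in\{0,1\}^b. \tag{6}
\]

We can now assemble the solution. The reduction to polynomials that distinguish only a few nodes follows the symmetry methods of [20, 21].

**Proposition 7.** *There is a constant \(B\), depending only on \(\delta\) and \(\eta\), for which \(v_\delta^+\le\eta\) whenever the game is live.*

**Proof.** For \(P\in\mathcal P\) and a clause \(C\), let \(y^C(P)\) give each terminal of group \(k\) the value \(z_k\). Then \(|y^C(P)|\in\{0,B,\dots,qB\}\), and it is zero exactly when \(P\) violates \(C\). For a function \(f\) of \(P\) and of one routing per gadget, define

\[
\mathcal L(f)=\sum_P\mu(P)\int f\ \prod_Cd\nu_{y^C(P)}.
\]

Let \(\chi_j\) be the indicator that column \(j\) is selected. The main columns selected are those of \(P\). A singleton or blank column is selected when its memory, link or phase row is not covered by \(P\), so its indicator is affine in \(P\). Put

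\[
w_J=\mathcal L\Bigl(\prod_{j\in J}\chi_j\Bigr).
\]

Then \(w_\emptyset=1\), and the cost is at most \(\delta\rho=\eta\), by (3) and (5).

(a) *Row equations.* Except at terminal rows, \(\sum_{j\in N_i}\chi_j=1\) holds pointwise. At terminal \(t\) of gadget \(C\), the sum is \(y_t+1-y^C_t(P)\), where \(y\) is the vector of the routing. This equals 1 on the support of \(\nu_{y^C(P)}\) when \(y^C(P)\ne0\).

It remains to show that \(\int y_tF\,d\nu_0=0\) for a product \(F\) of fewer than \(2q\) indicators in that gadget. Apply Proposition 6 with \(Z\) consisting of the source alone. For \(y\ne0\), it shows that \(\int F\,d\nu_y\) is a polynomial of degree less than \(2q\). The product of this polynomial with \(y_t\) vanishes at 0, so (E) applies. This proves (1).

(b) *Reduction by symmetry.* Let \(V\) be the span of the products of at most \(q\) indicators. We must show that \(\mathcal L(f^2)\ge0\) on \(V\).

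Let \(G\) permute the nodes within all nonterminal layers of all gadgets, fixing the sources. It preserves \(V\) and \(\mathcal L\). Relative to a \(G\)-invariant inner product, the form \(\mathcal L(fg)\) is represented by a self-adjoint operator commuting with \(G\). Suppose that the sum \(V^-\) of its negative eigenspaces is nonzero.

The orthogonal projection onto \(V^-\) commutes with \(G\), and some product of at most \(q\) indicators has a nonzero projection \(f\). Mark the sources and the nonterminal nodes incident with the columns of this product. Then \(f\) is fixed by every element of \(G\) that fixes the marked nodes. There are at most \(2q\) marked nonsource nodes. Since \(h=2q(2q+1)\), each gadget has layers \(\ell_0\) and \(\ell_1=\ell_0+2q\) with no marked node strictly between them.

Treat the gadgets in turn.

- If \(f\) is fixed by all permutations in \(G\) of the gadget's layers up to \(\ell_0\), unmark the nonsource nodes in those layers.
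- Otherwise, some transposition \(\tau_C\) in one of those layers changes \(f\). Replace \(f\) by \(f-\tau_Cf\), and mark the two transposed nodes.

Let \(T\) be the set of gadgets of the second kind. Operations in different gadgets commute. Hence the final \(f\) is a nonzero member of \(V^-\), is fixed by the pointwise stabilizer of the marked nodes, and satisfies \(\tau_Cf=-f\) for \(C\in T\). Each gadget has at most \(2q+2\) marked nonsource nodes, and outside \(T\) the source is the only left node.

The operator \(\prod_{C\in T}(1-\tau_C)/2\) fixes \(f\), and it annihilates every product that avoids both nodes of some \(\tau_C\). Thus \(f\) is a linear combination of products of at most \(q\) indicators, each incident with a left node of every gadget in \(T\). Average this expression over the stabilizer of the marked nodes, and apply (6) in each gadget. We obtain

\[
\mathcal L(f^2)=\sum_\Theta a_\Theta\sum_P\mu(P)W_\Theta(P)f_\Theta(P)^2. \tag{7}
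\]

Here \(\Theta=(\theta_C)\) specifies one type per gadget, \(a_\Theta\ge0\), and \(W_\Theta(P)=\prod_CW_{\theta_C}(y^C(P))\). Since each \(y^C\) is affine in \(P\), Proposition 6(b) shows that \(f_\Theta\) is a polynomial of degree at most \(q-|T|\).

(c) *Nonnegativity.* Fix \(\Theta\), and let \(U\subseteq T\) consist of the gadgets whose type has \(i\ge1\). If \(U\) is empty, then \(W_\Theta\ge0\). Otherwise, \(W_\Theta\) is a product of \(k\) linear factors, where \(1\le k\le(2q+2)^2\). Take \(B\ge4q+4\).

If \(P\) violates no clause of \(U\), every factor is at least \(B/2\). If \(P\) violates a clause of \(U\), one factor equals \(-1\), and the others have absolute value at most \(b\). Proposition 5 therefore bounds the inner sum in (7) from below by

\[
\bigl((B/2)^k-c_0b^{k-1}\bigr)\sum_{P\notin\mathcal B}\mu(P)f_\Theta(P)^2.
\]

Since \(b=(q+1)B\), this is nonnegative when \(B\) is sufficiently large in terms of \(\delta\) and \(\eta\). Then \(\mathcal L(f^2)\ge0\), contradicting \(0\ne f\in V^-\). □

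## 6. Lower bounds for computing the relaxations

**Theorem 1.** *Fix an integer \(\delta\ge1\) and numbers \(\varepsilon,\eta\in(0,1)\). Consider the task of distinguishing, among feasible set partitioning problems with zero–one costs, those with*

\[
v_\delta=v_\delta^+=v^*=1
\]

*from those with \(0\le v_\delta\le v_\delta^+\le\eta\).*

*(a) For instances of length \(\Sigma\) in network form, this task is EXPTIME-hard, and no deterministic multitape Turing machine performs it in time \((\delta+1-\varepsilon)^m\Sigma^{O(1)}\).*

*(b) If \(\delta\ge2\), no such machine performs it in time \(O((\delta+1-\varepsilon)^m)\) for explicit matrices with distinct columns.*

**Proof.** By Propositions 4 and 7, the construction of Section 4 gives the first alternative when the game is not live, and the second when it is live. Taking \(L\) polynomial in \(|\omega|\) in Proposition 2 proves EXPTIME-hardness.

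By the time hierarchy theorem [14], some language is decidable in time \(O(2^{|\omega|})\) but not in time \(O(2^{|\omega|}/|\omega|^2)\). Apply Proposition 2 to this language, with \(L=|\omega|+O(1)\) and with \(\gamma\) so small that

\[
\zeta=(1+\gamma)\frac{\log_2(q-\varepsilon)}{\log_2q}<1.
\]

The resulting network is constructed in polynomial time. By (4),

\[
m\le(1+\gamma)|\omega|/\log_2q+O(\log|\omega|).
\]

A machine as in (a) would thus decide the language in time \(2^{\zeta|\omega|}|\omega|^{O(1)}\), a contradiction.

For (b), first list the columns, in time \(2^m|\omega|^{O(1)}\). Since \(2<q-\varepsilon\), the same contradiction follows. □

Together with Proposition 1, this proves the comparisons in Section 1. It also shows that, for each fixed \(\delta\ge1\), comparing \(v_\delta\) with a given rational number is EXPTIME-complete in network form. Since \(\eta\) is arbitrary, the lower bounds apply to approximating within any constant factor any bound that lies between \(v_\delta\) and \(v_\delta^+\).

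**Remark 1.** For \(\delta=1\), the proof of Proposition 4 needs only the following property of \(x\): whenever \(x_j>0\), there is an \(x'\ge0\) with \(Ax'=e\) and \(x'_j=1\) whose support lies in that of \(x\). Every point of the lift-and-project closure of Balas, Ceria and Cornuéjols [6] has this property. Part (a) with \(\delta=1\) therefore covers that closure, as well as one round of either Lovász–Schrijver operator [17].

**Remark 2.** A logarithmic-cost random access machine in the sense of [11] can be simulated by a multitape machine with quadratic overhead. Part (a) thus holds in that model with base \(\sqrt{\delta+1}-\varepsilon\). This still separates the relaxation from the integer program for \(\delta\ge4\).

The construction also limits column generation directly, independently of the machine model.

**Proposition 8.** *For each fixed \(\delta\ge1\), there are instances with arbitrarily large \(m\), given by networks of size \(m^{O(1)}\), in which every optimal solution of \(\mathrm{SPP}_\delta\) has at least \((\delta+1)^m/m^{O(1)}\) positive variables \(w_J\) with \(|J|=\delta\).*

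**Proof.** Take a deterministic game, with \(E_1=E_2\), that repeatedly adds 1 modulo \(q^r\) to the number in its cells. It has \(O(r)\) instructions and is live, so \(v_\delta<1\). By Proposition 4, the positive windows of an optimal solution form a closed family containing \(J_0\). By the proof of Proposition 3, this family displays all \(q^r\) possible cell contents. Finally, \(m=r+O(\log r)\). □

This count is tight up to a polynomial factor, since \(\mathrm{SPP}_\delta\) has at most \(mq^m\) nontrivial equations. In particular, a first-level optimum may need \(2^m/m^{O(1)}\) columns, whereas the linear program and the integer program each have an optimum with at most \(m\).

## 7. Summary and conclusions

We have shown that the product variables of a fixed-level RLT relaxation can carry out an arbitrary computation nearly as long as the number of available product factors. Measured by the number of rows, and on deterministic multitape machines, the first level in network form costs essentially as much as dynamic programming, or more. The second level costs exponentially more. No scheme of partial generation that always attains the full bound can avoid these costs.

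The results are asymptotic worst-case statements. They allow error in the objective value, but they concern relaxations whose constraints hold exactly. They do not cover randomized algorithms, feasibility tolerances, or partial relaxations that settle for a weaker bound. It remains open whether the first level is also strictly harder than the integer program, and whether the base \(\delta+1\) can be attained for random access machines.
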